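# Limits of Click Fraud Resistance for Monotone Learning Algorithms with Several Ad Slots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Immorlica, Jain, Mahdian and Talwar showed that, with one ad slot, click-through rates can be learned so that fraudulent clicks add only $O(1)$ to an advertiser's expected bill. We determine how much of this guarantee survives when $k$ ads, in a fixed order, pay generalized second prices. We consider all algorithms that estimate each ad's rate by a monotone, time-independent function of its own clicks, subject to a second-moment bound on the reciprocal of the estimate. For the best such algorithms, fraudulent clicks on an ad can change its expected bill over $n$ impressions by $\Theta(n^{1-1/k})$, with constants independent of $k$. The lower bound becomes $\Omega(n)$ if two ads with equal rates use the same algorithm, or if $k\ge2$ and the algorithms do not depend on $n$. In particular, every click-based algorithm covered by the one-slot theorem fails with two slots.

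## 1 Introduction

Search engines usually display several ads on a page and charge for each one when it is clicked. The standard pricing rule is the generalized second-price auction [3, 10]. Ads are ranked by bid times estimated *click-through rate* (CTR). The price of a click is the score of the next ad divided by the estimated CTR of the clicked ad. Since the estimates are learned from clicks, a scammer who generates clicks also influences prices.

There are several ways to limit the resulting harm. Goodman [6] proposed selling a share of the impressions instead of clicks. Immorlica, Jain, Mahdian and Talwar [7] showed that the learning algorithm itself can do the job. Under their *click-based* algorithms, a false click lowers later prices by just enough to pay for itself. Their theorem concerns one slot and a constant runner-up score. Other work studies corrupted feedback in bandits and rankings [5, 8], truthful learning with several slots [4], and the effect of relative estimation errors on prices [11]. We know of no earlier bound on the guarantee of [7] with several slots.

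With two slots, one effect of fraud comes from the pricing rule itself. Clicking on the lower ad makes it look more popular, and so raises the going price of an impression in the upper slot. We do not count this effect. We ask only for the analogue of [7]: *whatever happens to the ad below, clicks on an ad should have little effect on its own bill.* Charging the going price for every impression would meet this requirement exactly.

A small example shows the difficulty. Let both ads estimate their CTR as the reciprocal of the distance to their last click. If the lower ad is clicked at every even impression, its estimate alternates between $1$ and $1/2$. The upper ad then pays twice as much if it is clicked at every odd impression as it does if it is clicked at every even one. A click-based algorithm keeps a debt in impressions, and the scammer chooses the price at which that debt is repaid.

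In this paper we show that this difficulty affects every monotone, time-independent algorithm that uses only an ad's own clicks and satisfies a moment bound. To protect its own advertiser, an estimate must react to changes in the click rate. The ad above then faces a moving price, and we prove that its estimate must react much faster. Repeating the argument up the page gives a lower bound of $\Omega(n^{1-1/k})$ over $n$ impressions. It also gives a linear lower bound whenever two equally popular ads use the same algorithm.

We match the first bound by giving the slots geometrically separated learning rates. Within this class, the optimal guarantee is therefore constant for one slot, of order $\sqrt n$ for two, and of order $n^{2/3}$ for three. It is $o(n)$ exactly when $k=o(\log n)$.

The upper bound builds on two known ideas. One is the charging argument of [7], which we write as a telescoping sum; similar sums underlie gradient equilibrium in online learning [1]. The other is to run interacting learners on different time scales, as in stochastic approximation [2] and learning in games [9]. Our main contribution is the proof that this separation is necessary.

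Section 2 gives the model, and Section 3 the class of algorithms. Section 4 defines our measure of fraud resistance and proves the upper bound. Section 5 proves the lower bounds, and Section 6 discusses the assumptions.

## 2 Setting

There are $k$ slots, and ad $i$ occupies slot $i$ with bid $b_i$. The analysis in [7] holds the winner fixed, and we likewise hold the bids and the order fixed. Impressions are indexed by the integers, and each displays all $k$ ads. All intervals of indices below are intervals of integers.

Let $x_{i,t}\in\{0,1\}$ indicate a click on ad $i$ at impression $t$, and let $\hat\lambda_{i,t}$ be the estimate of its CTR at that impression. The click costs $b_{i+1}\hat\lambda_{i+1,t}/\hat\lambda_{i,t}$. The best undisplayed ad has a constant score, which we denote by $b_{k+1}$, setting $\hat\lambda_{k+1,t}=1$. In units of $b_{i+1}$, the bill of ad $i$ for impressions $1,\dots,m$ is

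$$Q_i(m)=\sum_{t=1}^m x_{i,t}\,\frac{\hat\lambda_{i+1,t}}{\hat\lambda_{i,t}}.$$

For $k=1$ this is the pricing rule of [7].

Under *honest traffic* the $x_{i,t}$ are independent, and $x_{i,t}=1$ with probability $\lambda_i$. We assume $\lambda_i\in[\kappa,1-\kappa]$ for a constant $\kappa>0$. Traffic before impression 1 is honest.

## 3 CTR Learning Algorithms

Each ad has its own algorithm $A_i$, a measurable function with values in $[0,1]$, and

$$\hat\lambda_{i,t}=A_i(x_{i,t-1},x_{i,t-2},\dots).$$

Thus the algorithm sees its own ad's entire history, but no clock, no time stamps and no other ad. It may be chosen with knowledge of $i$, $k$, the true rates and the horizon $n$. It may also read a private i.i.d. sequence of coins $\omega_{i,t},\omega_{i,t-1},\dots$.

**Definition 1.** *Let $M\ge1$. An algorithm as above is* $M$-admissible *if*

1. *it is monotone: for fixed coins, changing non-clicks to clicks never lowers the estimate; and*
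2. *under honest traffic, $\mathrm E[\hat\lambda_{i,t}^{-2}]\le M^2$.*

We use two families from [7]. Drop the index $i$, let $N_j$ be the distance from the current impression back to the $j$th most recent earlier click, and put $N_0=0$.

- **Click-based algorithms:** For weights $w_1\ge w_2\ge\dots\ge0$ with $\sum_jw_j=1$ and $\sum_jjw_j<\infty$, set $1/\hat\lambda_t=\sum_jw_j(N_j-N_{j-1})$. These are the algorithms of [7, Theorem 1]. The *click window* of size $J$ has $w_1=\dots=w_J=1/J$.
- **Exponential discounting:** For a rate $0<\alpha\le\kappa/4$, set $\hat\lambda_t=\alpha\sum_j(1-\alpha)^{N_j-1}$, so that $\hat\lambda_{t+1}=\hat\lambda_t+\alpha(x_t-\hat\lambda_t)$.

Define the *debt* at impression $t$ to be $D_t=\sum_jw_jN_j$ in the first case, and $D_t=\alpha^{-1}\ln(1/\hat\lambda_t)$ in the second.

**Lemma 1.** *Both families are $(13/\kappa)$-admissible. The debt is nonnegative and does not increase when non-clicks are changed to clicks. Moreover,*

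$$x_t/\hat\lambda_t-1=D_t-D_{t+1}+\xi_t,\tag{1}$$

*where $\xi_t=0$ for click-based algorithms and $0\le\xi_t\le\alpha/\hat\lambda_t^2$ for exponential discounting.*

*Proof.* Adding clicks cannot increase any $N_j$. For click-based algorithms, $1/\hat\lambda_t=\sum_j(w_j-w_{j+1})N_j$. These facts give all the monotonicity claims.

Under honest traffic the gaps $N_j-N_{j-1}$ are independent and geometric with mean $1/\lambda$. For click-based algorithms, Jensen's inequality gives $\mathrm E[\hat\lambda_t^{-2}]\le2/\lambda^2$. For exponential discounting, let $q=\lceil\lambda/\alpha\rceil$. Then $\hat\lambda_t\ge\lambda(1-\alpha)^{N_q}$, and

$$\mathrm E\big[(1-\alpha)^{-2N_1}\big]=\frac{\lambda}{(1-\alpha)^2-1+\lambda}\le1+\frac{4\alpha}{\lambda}.$$

Hence $\mathrm E[\hat\lambda_t^{-2}]\le\lambda^{-2}e^{4\alpha q/\lambda}\le e^5/\lambda^2<(13/\kappa)^2$.

A non-click replaces each $N_j$ by $N_j+1$, and a click replaces it by $N_{j-1}+1$. This proves (1) for click-based algorithms. For exponential discounting, put $z=\alpha(x_t/\hat\lambda_t-1)\ge-1/4$. Then $\hat\lambda_{t+1}=(1+z)\hat\lambda_t$, so (1) holds with $\xi_t=(z-\ln(1+z))/\alpha$. This lies between $0$ and $z^2/\alpha\le\alpha/\hat\lambda_t^2$. ∎

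## 4 Fraud Resistance

We define fraud resistance using a weak adversary, which strengthens the lower bounds. The upper bound will hold against a much stronger one.

Fix $\epsilon\in(0,1]$. A *schedule* is a set $B$ of positive integers. To run $B$ on an ad, the adversary independently forces a click with probability $\epsilon$ at each $t\in B$, and otherwise leaves the honest outcome alone. It observes neither honest clicks nor estimates.

Let $Q_i(m;B,B')$ be the bill of ad $i$ when $B$ is run on ad $i$ and $B'$ on ad $i+1$. For $i=k$, the schedule $B'$ is ignored. The effect of the fraud on ad $i$ itself is

$$\Delta_i(m;B,B')=\mathrm E\,Q_i(m;B,B')-\mathrm E\,Q_i(m;\emptyset,B').$$

The same $B'$ appears in both terms. It may equally be read as an honest fluctuation in the neighbor's CTR that is known to the scammer.

**Definition 2.** *The* sensitivity *$R(n)$ of the algorithms $A_1,\dots,A_k$ is the least number such that, for all $i\le k$, all $m\le n$ and all schedules $B,B'$,*

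$$\Delta_i(m;B,B')\le R(n)\qquad\text{and}\qquad\Delta_i(m;B,\emptyset)\ge-R(n).$$

The first inequality protects the advertiser. The second says that an advertiser with an honest neighbor cannot save much by clicking on its own ad; this side of the one-slot guarantee is noted in [7, Section 6]. Fraud resistance means $R(n)=o(n)$.

The adversary of [7] inserts impressions, and it can simulate ours. Whenever a click is to be forced, it inserts an impression with the forced clicks and with freshly sampled honest outcomes for the other ads. Since honest impressions are i.i.d., the resulting distribution is the same. Capping the number of insertions at $3\epsilon n$ changes expected bills by at most $nMe^{-\Omega(\epsilon n)}$, by the Chernoff and Cauchy–Schwarz inequalities.

For $i<k$, let $Y_i(m)$ be the number of clicks on ad $i+1$ in $[1,m]$, and let $Y_k(m)=m$. This quantity does not involve the clicks on ad $i$.

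**Theorem 1.** *Let ad 1 use a click window of size $J$, and let each ad $i\ge2$ use exponential discounting with rate $\alpha_i=(\kappa/4)\,n^{-(i-1)/k}$. Consider any adversary that changes non-clicks to clicks, with no budget and with knowledge of the future. For all $i$ and all $m\le n$,*

$$\mathrm E\,|Q_i(m)-Y_i(m)|=O(n^{1-1/k}),$$

*with a constant depending only on $\kappa$ and $J$. In particular, $R(n)=O(n^{1-1/k})$.*

*The same bound holds without the expectation for arbitrary click sequences whose estimates are at least $\varphi>0$ throughout $[1,n+1]$. The constant then depends on $\varphi$ as well.*

The last statement also covers inserted non-clicks, as long as the ads keep their slots, since a displayed ad has $\hat\lambda_{i,t}\ge b_{k+1}/b_i$.

*Proof.* Put $\alpha_1=\kappa/4$ and $\alpha_{k+1}=0$. Fix $i$ and write $p_t=\hat\lambda_{i+1,t}$. Then $0\le p_t\le1$ and $|p_t-p_{t-1}|\le\alpha_{i+1}$. Multiplying (1) by $p_t$ and summing by parts gives

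$$\Big|Q_i(m)-\sum_{t=1}^mp_t\Big|\le D_1+D_{m+1}+\alpha_{i+1}\sum_{t=2}^mD_t+\sum_{t=1}^m\xi_t.\tag{2}$$

By Lemma 1, $D_t$ and $1/\hat\lambda_{i,t}$ are at most their honest values. Hence $\mathrm E D_t\le J/\kappa$ for $i=1$. For $i\ge2$ we have $\mathrm E D_t\le\alpha_i^{-1}\ln(13/\kappa)$ and $\mathrm E\,\xi_t=O(\alpha_i)$. The expectation of (2) is therefore

$$O\Big(\frac1{\alpha_i}+\frac{n\alpha_{i+1}}{\alpha_i}+n\alpha_i\mathbf 1_{i\ge2}\Big)=O(n^{1-1/k}).$$

For $i=k$ we have $\sum_{t\le m}p_t=Y_k(m)$. For $i<k$, summing the update rule of ad $i+1$ gives

$$\Big|Y_i(m)-\sum_{t=1}^mp_t\Big|=\frac{|p_{m+1}-p_1|}{\alpha_{i+1}}=O(n^{1-1/k}).$$

This proves the first statement. For the second, use $D_t\le J/\varphi$ in (2) when $i=1$, and use $D_t\le\alpha_i^{-1}\ln(1/\varphi)$ and $\xi_t\le\alpha_i/\varphi^2$ when $i\ge2$. ∎

## 5 Lower Bounds for Monotone Algorithms

Theorem 1 loses a power of $n$, uses different algorithms in different slots, and tunes them to the horizon. For admissible algorithms, all three features are necessary.

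**Theorem 2.** *There is a constant $c>0$, depending only on $\kappa$, $\epsilon$ and $M$, such that the following hold for all $M$-admissible algorithms $A_1,\dots,A_k$.*

*(a) $R(n)\ge c\,n^{1-1/k}$ for all $n\ge1$.*

*(b) If two ads have the same algorithm and the same true CTR, then $R(n)\ge cn$ for all $n\ge1$.*

*(c) If $k\ge2$ and the algorithms and true CTRs are held fixed, then $\liminf_{n\to\infty}R(n)/n>0$.*

The proof assigns a response time to each algorithm. We show that every response time is $O(R(n))$, that it shrinks by a factor $O(R(n)/n)$ from each slot to the one above, and that it is always at least 2.

We use the constants

$$c_0=\epsilon\kappa^2,\qquad\sigma=\frac{c_0^4}{64M^6},\qquad\beta=\frac{\sigma}{8M},\qquad\eta=\frac{c_0\beta^2}{14M}.$$

Put $r=2MR(n)$, $a=\lfloor n/4\rfloor$ and $W=(2a,3a]$. Statements involving $a$ assume $n\ge4$.

**The response function.** For a set $B$ of integers, let $B[t]=\{s\ge1:t-s\in B\}$ be its past as seen from $t$. Fix an ad with true CTR $\lambda$, and let $\lambda'=\lambda+\epsilon(1-\lambda)$ be its click probability at scheduled impressions.

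Let $Z(S)$ be the estimate at $t$ under a schedule with $B[t]=S$. Its distribution does not depend on $t$. If we use the same honest clicks and coins for all $S$, then $Z(S)$ is nondecreasing in $S$. Define

$$F(S)=\mathrm E[1/Z(S)],\qquad G(S)=\mathrm E\,Z(S),\qquad g(S)=G(S)-G(\emptyset).$$

Admissibility and Jensen's inequality give $1\le F(\emptyset)\le M$ and $G(\emptyset)\ge1/M$. Set

$$d=F(\emptyset)\,\frac{\lambda'-\lambda}{\lambda'},\qquad h(S)=\frac{F(\emptyset)-F(S)}{d}.$$

The function $h$ is nondecreasing, and $h(\emptyset)=0$. The outcome at $t$ is independent of the estimate at $t$, so running $B$ changes $\mathrm E[x_t/\hat\lambda_t]$ by

$$e_t(B)=\begin{cases}\lambda'd\,\big(1-h(B[t])\big)&\text{if }t\in B,\\[2pt]-\lambda d\,h(B[t])&\text{if }t\notin B.\end{cases}\tag{3}$$

The numbers $d$, $\lambda d$ and $\lambda'd$ all lie between $c_0$ and $M$. Since different ads are independent under fixed schedules,

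$$\Delta_i(m;B,B')=\sum_{t=1}^mG(B'[t])\,e_t(B),\tag{4}$$

where $e_t$ belongs to ad $i$ and $G$ to ad $i+1$. For $i=k$ we take $G\equiv1$.

**Lemma 2.** *Every ad has the following properties.*

*(i) $|\sum_{t\in I}e_t(B)|\le r$ for every schedule $B$ and interval $I\subseteq[1,n]$. Also, $r\ge c_0$.*

*(ii) If $t\le3a$ and $t\in B$, then $e_t(B)\ge-r/a$.*

*(iii) $0\le g(S)\le Mh(S)$, and $g(S)\ge4\sigma$ whenever $h(S)\ge1/2$.*

*Proof.* (i) Taking $B'=\emptyset$ in (4) bounds every prefix sum by $MR(n)$ in absolute value. A sum over an interval is the difference of two prefix sums. Finally, $e_1(\{1\})=\lambda'd\ge c_0$.

(ii) Apply (i) to the schedule $[1,4a]$ and the interval $(3a,4a]$. By monotonicity, each of the $a$ terms is at most $\lambda'd\,(1-h([1,3a]))$, so this number is at least $-r/a$. It is also at most $e_t(B)$, because $B[t]\subseteq[1,3a]$.

(iii) Let $P=1/Z(\emptyset)$, $P'=1/Z(S)$ and $y=Z(S)-Z(\emptyset)$. Then $P\ge P'\ge1$, $0\le y\le1$ and $P-P'=PP'y\ge y$. Taking expectations gives $g(S)\le d\,h(S)\le Mh(S)$.

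Since $P'y\le1$, we also have $P-P'\le P\sqrt{P'y}\le P^{3/2}y^{1/2}$. By Hölder's inequality,

$$c_0h(S)\le\mathrm E[P-P']\le(\mathrm EP^2)^{3/4}(\mathrm Ey^2)^{1/4}\le M^{3/2}g(S)^{1/4}.$$

If $h(S)\ge1/2$, this gives $g(S)\ge c_0^4/(16M^6)=4\sigma$. ∎

By (3), we can regard $h(B[t])$ as a prediction of whether $t\in B$. Writing $z_+=\max(z,0)$, define its error as

$$\mathrm{err}_t(B)=\begin{cases}(1-h(B[t]))_+&\text{if }t\in B,\\ h(B[t])&\text{if }t\notin B.\end{cases}$$

**Random schedules and response times.** An algorithm may react quickly after some histories and slowly after others. We therefore measure its speed against a random background that the adversary can recreate.

A *labeling at scale* $L\ge1$ is generated as follows. Each integer is independently a *refresh* with probability $1/L$. Each refresh independently draws the label *on*, *free* or *off*, with probabilities $\beta$, $1-2\beta$ and $\beta$. Every integer takes the label of the latest refresh at or before it. Let $U^-$ be the set of integers labeled on, and let $U^+\supseteq U^-$ be the set of those not labeled off.

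The two *test schedules* at scale $L$ are

$$B^-=U^-\cap W,\qquad B^+=[1,2a]\cup(U^+\cap W).$$

The *tracking error* of an ad at scale $L$ is

$$\rho(L)=\max_{\pm}\ \frac1a\sum_{t\in W}\mathrm E\,\mathrm{err}_t(B^\pm).$$

**Definition 3.** *For an integer $1\le\ell\le a$, an ad is* $\ell$-responsive *if, for a labeling at some scale $L\ge\ell$, the sets*

$$S^-=(U^-[t]\cap[1,a])\cup[1,\ell-1],\qquad S^+=U^+[t]\cap[\ell,2a]$$

*satisfy $\mathrm E(1-h(S^-))_+\le\beta$ and $\mathrm E\,h(S^+)\le\beta$.*

The labeling is stationary, so the choice of $t$ is immaterial. Informally, controlling the last $\ell-1$ impressions suffices to push the estimate up against a background that is mostly off, and down against one that is mostly on.

**Lemma 3.** *No ad is 1-responsive. If an integer $\ell$ satisfies $1\le\ell\le\min(a,L)$ and $\ell\ge2L\rho(L)/\beta^2$, then the ad is $\ell$-responsive.*

*Proof.* For $\ell=1$ we have $S^-\subseteq S^+$, and so $(1-h(S^-))_++h(S^+)\ge1>2\beta$. This proves the first claim.

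For the second, choose $t\in W$ with $\mathrm E\,\mathrm{err}_t(B^-)\le\rho(L)$. Let $\mathcal E$ be the event that $(t-\ell,t]$ contains a refresh and that the last such refresh draws the label on. Then

$$\Pr[\mathcal E]=\beta\big(1-(1-1/L)^\ell\big)\ge\frac{\beta\ell}{2L}.$$

The set $S^-$ depends only on the labels up to $t-\ell$, so it is independent of $\mathcal E$. We always have $B^-[t]\subseteq S^-$, and on $\mathcal E$ we have $t\in B^-$. Hence

$$\rho(L)\ge\Pr[\mathcal E]\cdot\mathrm E(1-h(S^-))_+,$$

which gives the first condition of Definition 3.

Next choose $t\in W$ with $\mathrm E\,\mathrm{err}_t(B^+)\le\rho(L)$, and define $\mathcal E$ with off in place of on. Again $S^+$ is independent of $\mathcal E$. We always have $B^+[t]\supseteq S^+$, and on $\mathcal E$ we have $t\notin B^+$. Thus $\rho(L)\ge\Pr[\mathcal E]\cdot\mathrm E\,h(S^+)$, which gives the second condition. ∎

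The next lemma starts the induction.

**Lemma 4.** *Suppose that $h([1,\tau])\ge1-\eta$ for an integer $\tau\ge1$. If $L=\lceil\tau/\eta\rceil\le a$ and $r\le\eta a$, then the ad is $L$-responsive.*

*Proof.* Let $B$ be either test schedule at scale $L$, and let $t\in W\cap B$. Then $\mathrm{err}_t(B)\le1$. If $t>2a+\tau$ and $(t-\tau,t]$ contains no refresh, then $B[t]\supseteq[1,\tau]$, and so $\mathrm{err}_t(B)\le\eta$. Therefore

$$\mathrm E\sum_{t\in W\cap B}\mathrm{err}_t(B)\le\eta a+\tau+a\tau/L\le3\eta a.$$

By (3) and Lemma 2(i),

$$c_0\sum_{t\in W\setminus B}\mathrm{err}_t(B)\le M\sum_{t\in W\cap B}\mathrm{err}_t(B)+r.$$

It follows that $\rho(L)\le3\eta+(3M+1)\eta/c_0\le7M\eta/c_0=\beta^2/2$. Now apply Lemma 3 with $\ell=L$. ∎

**The attack.** The adversary runs a test schedule on ad $i$, and makes ad $i+1$ follow the same schedule slightly ahead of time. The price is then high when ad $i$ overpays and low when it is reimbursed. Both kinds of prediction error end up costing the advertiser.

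**Lemma 5.** *If $i<k$ and ad $i+1$ is $\ell$-responsive, then ad $i$ satisfies*

$$\rho(\ell/\beta)\le\frac{12\,r}{c_0\sigma a}.$$

*Proof.* In this proof $G$, $g$ and $h$ belong to ad $i+1$, while $e_t$ and $\mathrm{err}_t$ belong to ad $i$. By Lemma 3, $\ell\ge2$.

Take a labeling at scale $\ell/\beta$, and let $(U,B)$ be either $(U^-,B^-)$ or $(U^+,B^+)$. Independently, take a second labeling at a scale that witnesses the responsiveness of ad $i+1$, and call its two sets $V^-\subseteq V^+$. Run $B$ on ad $i$, and run

$$B'=\big(V^-\cup(V^+\cap T)\big)\cap(a,3a],\qquad\text{where }T=\{s:s+\ell-1\in U\},$$

on ad $i+1$.

Fix $t\in W$ and let $I=[t-\ell+1,t-1]\subseteq(a,3a]$. Let $S^\pm$ be the sets of Definition 3 formed from $V^\pm$. Whatever $T$ is,

$$V^-[t]\cap[1,a]\ \subseteq\ B'[t]\ \subseteq\ V^+[t]\cap[1,2a].$$

The second labeling has scale at least $\ell$. By a union bound, it labels some point of $I$ off with probability at most $2\beta$, and the same holds for on. Condition on the whole first labeling, and consider two cases.

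- Suppose $I\subseteq T$. Unless the second labeling has an off point in $I$, we have $B'[t]\supseteq S^-$. Markov's inequality gives $\Pr[h(S^-)<1/2]\le2\beta$. By Lemma 2(iii), the conditional expectation of $g(B'[t])$ is at least $4\sigma(1-4\beta)$.
- Suppose $I\cap T=\emptyset$. Unless the second labeling has an on point in $I$, we have $B'[t]\subseteq S^+$. By Lemma 2(iii) and $g\le1$, the conditional expectation of $g(B'[t])$ is at most $2\beta+M\beta$.

Now let $\mathcal F_t$ be the information in the first labeling up to and including $t$. It determines both $e_t(B)$ and whether $t\in B$. Independently of $\mathcal F_t$, with probability at least $1-\beta$ the first labeling has no refresh in $(t,t+\ell-2]$. In that event the first case applies if $t\in B$, and the second applies if $t\notin B$. Consequently $\psi_t=\mathrm E[g(B'[t])\mid\mathcal F_t]-\sigma$ satisfies $\psi_t\le1$ and

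$$\begin{aligned}\psi_t&\ge4\sigma(1-5\beta)-\sigma\ge\sigma&&\text{if }t\in B,\\ \psi_t&\le(3+M)\beta-\sigma\le-\sigma/2&&\text{if }t\notin B.\end{aligned}$$

By (3), this gives $\psi_te_t(B)\ge(c_0\sigma/2)\,\mathrm{err}_t(B)$, except when $t\in B$ and $e_t(B)<0$. In that case $\mathrm{err}_t(B)=0$, and $\psi_te_t(B)\ge-r/a$ by Lemma 2(ii). Summing over $W$, we obtain

$$\mathrm E\sum_{t\in W}\big(g(B'[t])-\sigma\big)e_t(B)\ \ge\ \frac{c_0\sigma}{2}\sum_{t\in W}\mathrm E\,\mathrm{err}_t(B)-r.\tag{5}$$

By (4), for every realization of the two schedules,

$$\Delta_i(3a;B,B')=\sum_{t=1}^{2a}G(B'[t])e_t(B)+\big(G(\emptyset)+\sigma\big)\sum_{t\in W}e_t(B)+\sum_{t\in W}\big(g(B'[t])-\sigma\big)e_t(B).$$

The first term is zero for $B^-$, and is at least $-2r$ for $B^+$ by Lemma 2(ii). The second is at least $-2r$ by Lemma 2(i). The left side is at most $R(n)\le r$. Taking expectations and using (5) gives

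$$\frac{c_0\sigma}{2}\sum_{t\in W}\mathrm E\,\mathrm{err}_t(B)\le6r$$

for both test schedules, as required. ∎

*Proof of Theorem 2.* Lemma 2(i) gives $R(n)\ge c_0/(2M)$, which settles $n\le3$. Let $n\ge4$, so that $a\ge n/7$, and set

$$K=\frac4{c_0\eta^2},\qquad\theta=\frac{Kr}{a}.$$

Then $R(n)\ge\theta n/(14KM)$, so it suffices to bound $\theta$ from below. If $\theta>1/4$, we already have a linear lower bound. Suppose therefore that $\theta\le1/4$. In particular, $r\le\eta a$.

We first show that every ad is responsive. Let $\tau=\lceil r/(c_0\eta)\rceil$ and $L=\lceil\tau/\eta\rceil$. Since $r\ge c_0$, we have $\tau\le L\le Kr=\theta a$. Apply Lemma 2(i) to the schedule $[1,\tau]$. By monotonicity, $\tau\lambda'd\,(1-h([1,\tau]))\le r$, and hence

$$h([1,\tau])\ge1-\eta.\tag{6}$$

By Lemma 4, every ad is $L$-responsive. Let $\ell_i$ be the least integer for which ad $i$ is $\ell_i$-responsive. Then $2\le\ell_i\le\theta a$.

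Now let $i<k$, and note that $K\ge24/(c_0\sigma\beta^3)$. Lemma 5, followed by Lemma 3 at scale $\ell_{i+1}/\beta$, shows that ad $i$ is $\lceil\theta\ell_{i+1}\rceil$-responsive. The size condition of Lemma 3 holds because $\lceil\theta\ell_{i+1}\rceil\le\ell_{i+1}\le a$. Since no ad is 1-responsive,

$$\theta\ell_{i+1}>1\qquad\text{and}\qquad\ell_i\le2\theta\,\ell_{i+1}\le\ell_{i+1}/2.\tag{7}$$

For (a), iterating (7) gives $1\le\ell_1\le(2\theta)^kn$. Thus $\theta\ge n^{-1/k}/2$.

For (b), observe that $\ell_i$ depends on the ad only through its algorithm and its true CTR. By (7) the numbers $\ell_i$ are distinct. Under the hypothesis of (b), the case $\theta\le1/4$ is therefore impossible.

For (c), the function $h$ of ad $k$ no longer depends on $n$. If no $\tau$ satisfies (6) for this ad, then $\theta>1/4$ for all $n\ge4$. Otherwise fix such a value $\tau_0$, and let $L_0=\lceil\tau_0/\eta\rceil$. Whenever $a\ge L_0$ and $\theta\le1/4$, Lemma 4 gives $\ell_k\le L_0$, and (7) gives $\theta>1/L_0$. So $\theta\ge\min(1/4,1/L_0)$ for all large $n$. ∎

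For click-based algorithms the loss falls on the advertiser, and no choice of weights makes it small.

**Corollary 1.** *There is a constant $c>0$, depending only on $\kappa$ and $\epsilon$, with the following property. Let $k=2$, and let both ads have the same true CTR and use the same click-based algorithm. For all large $n$, there are $m\le n$ and schedules $B,B'$ with $\Delta_1(m;B,B')\ge cn$.*

*Proof.* Lemma 1 and Theorem 2(b) give $R(n)\ge cn$. If $i=2$ or $B'=\emptyset$, the factor $G$ in (4) is constant. In that case (1) telescopes and gives $|\Delta_i|\le\sum_jjw_j/\kappa$. For large $n$, the value $R(n)$ must therefore be attained by an overcharge of ad 1. ∎

## 6 Discussion

We have found the optimal order of sensitivity of admissible algorithms for every number of slots. Two short examples show what the assumptions exclude.

**Coupled Estimates.** The lower bound fails if an ad's estimate may depend on the ads below it. Working upward from slot $k$, write $p_t=\hat\lambda_{i+1,t}$ and set

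$$\hat\lambda_{i,t}=p_t\Big/\sum_{s=t-N_1+1}^{t}p_s,$$

where $N_1$ refers to ad $i$. Each click then pays exactly the going prices of the impressions since the previous click. The difference between $Q_i(m)$ and $\sum_{t\le m}p_t$ comes only from the gaps at the two ends of $[1,m]$. If the adversary only adds clicks, its expected absolute value is at most $2/\kappa$, and so $R(n)\le4/\kappa$ for every $k$. The cost is that an ad's estimated CTR now moves when other ads are clicked.

**Non-Monotone Algorithms.** Monotonicity cannot simply be deleted from Definition 1. Let $z=1/(4N_1-2)$. Output $z$ with probability $1/(2(1-z))$, and output $1$ otherwise. Given the history, this estimate has mean $1/2$ and its reciprocal has mean $2N_1$. The second moment of the reciprocal is at most $32/\kappa^2$. If every ad uses this rule, then $G$ is constant in (4), and (1) gives $R(n)=O(1/\kappa)$. The rule is useless as an estimator, however, since its mean ignores the CTR.

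**Open Questions.** We leave open the optimal sensitivity of non-monotone algorithms that are required to be accurate. Our lower bounds also do not cover algorithms that share a clock or time stamps, or periods in which the order of the ads changes.
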